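# Bayesian Optimization with Additivity and Quadrature Fourier Features: Regret without Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson sampling with Quadrature Fourier Features for an additive squared exponential kernel with $G$ possibly overlapping groups of at most $\bar d$ variables. Mutný and Krause bounded its regret by $\mathcal O(G(\log T)^{\bar d+1}\sqrt T\log(T/\delta)^{3/2})$. We give an algorithm whose regret on *every* fixed function in the RKHS ball is $\mathcal O(G\sqrt{T\log(1/\delta)})$. Its worst-case regret is larger by a factor of at most $(\log T)^{\bar d}$, and we show that in general no algorithm with the first property has a smaller exponent. Its building block is an epoch-based form of Thompson sampling. Used alone, this has the optimal worst-case exponent $\bar d/2$, and near any given function it has exponent $\kappa/2$, where $\kappa$ is the effective dimension of the *set of maximizers*. This local exponent is optimal whenever $\kappa\ge1$. For non-overlapping groups, each round takes time polynomial in $G$ and $\log T$.

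## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an unknown function from noisy evaluations. It is used to tune learning algorithms, controllers and physical instruments. In high dimension it needs structure, and a common choice is a sum of $G$ components, each depending on at most $\bar d$ of the $d$ variables. For squared exponential components, Mutný and Krause [1] combined Thompson sampling (TS) with Quadrature Fourier Features (QFF). Their Theorem 3 states that, with probability $1-\delta$, the cumulative regret satisfies

$$R_T=\mathcal O\big(G(\log T)^{\bar d+1}\sqrt T\,\log(T/\delta)^{3/2}\big).\tag{1}$$

The power of $\log T$ grows with $\bar d$ because it counts the features needed to resolve the objective over the whole domain. Minimax lower bounds show that a power $\bar d/2$ is unavoidable in the worst case. However, they use a different, nearly flat function for each horizon, so they do not say what is achievable on a given function.

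We improve the worst-case bound (1), and we show that on any given function all powers of $\log T$ can be removed. The objective is analytic, so near-optimal points lie polynomially close to its set of maximizers. We prove that a suitable form of TS pays, to leading order, only for the dimension of the features near that set. When the set is large, nested trust regions let us concentrate on one of its points.

**Previous Works** The analysis in [1] builds on Chowdhury and Gopalan [2]. Elimination methods have better worst-case regret [3, 4]. For one group, the best bounds we know are due to Ma and Scarlett [5], following [6, 7]:

$$\Omega\Big(\sqrt{T(\log T/\log\log T)^{\bar d}}\Big)\quad\text{and}\quad\mathcal O\Big(\sqrt{T(\log T/\log\log T)^{\bar d}\,\log T}\Big).$$

For $m$-dimensional linear bandits, Gopalan [8] recently obtained expected regret $\mathcal O(m\sqrt T)$ with sampling rules inspired by TS. This is the closest result to our Theorem 4, which has the same leading term when used without localization. For QFF it corresponds to the exponent $\bar d$.

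Dependence on near-optimal sets is familiar from continuum-armed bandits [9] and Matérn kernels [10]. Quadratic growth at the maximum underlies the Bayesian bounds of [11, 12], which retain logarithms, and the $\sqrt T$ rate for strongly concave objectives [13]. We assume nothing beyond a bound on the RKHS norm.

Several of our tools are borrowed. Freezing an estimate during an epoch and comparing estimated with true gaps follows [14]. Updating the variance before using the observations follows [15]. Gaussian widths enter bandit design in [16], and Gaussian-smoothed maxima serve as potentials in [17]. Lemma 2 uses a tensor power argument in the spirit of [18]. Trust regions are used for BO in [19]. Our trade-off is an analogue of Lattimore's Pareto regret frontier [20] and of the cost of superefficiency in estimation [21].

**Contributions**

- We obtain regret $\mathcal O(G\sqrt{T\log(1/\delta)})$ on every fixed objective, together with a worst-case bound smaller than (1) (Theorem 1).
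- We show that epoch-based TS adapts to the dimension of the set of maximizers. In the worst case it reduces the gap in [5] from $\sqrt{\log T}$ to $\sqrt{\log\log T}$ (Theorem 2).
- We prove lower bounds for the local exponent, for the rate $\sqrt T$, and for the trade-off between fixed-function and worst-case regret (Theorem 3).

The table gives the exponent of $\log T$ in $R_T/\sqrt T$.

| Method | Worst case | Fixed objective |
|---|---|---|
| TS with QFF [1] | $\bar d+5/2$ | $\bar d+5/2$ |
| Elimination, one group [5] | $(\bar d+1)/2$ | $(\bar d+1)/2$ |
| Algorithm 1 | $\bar d/2$ | $\kappa/2$ |
| Algorithm 2 with $u=\bar d$ | $\bar d$ | $0$ |

## 2 Generalized Additive Models and Their Maximizers

**The model** Let $D=[0,1]^d$. The $j$th group of variables is $x^{(j)}$, of size $d_j\le\bar d$. Groups may overlap. Every variable belongs to some group, so $d\le G\bar d$. The kernel is

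$$k(x,y)=\sum_{j=1}^Gk_j(x,y),\qquad k_j(x,y)=\exp\big(-|x^{(j)}-y^{(j)}|^2/2\gamma^2\big).$$

The objective satisfies $\|g\|_k\le B$ for a known $B\ge1$. Hence $|g|\le b:=B\sqrt G$. We observe $y_t=g(x_t)+\epsilon_t$ with independent $\epsilon_t\sim\mathcal N(0,1)$; other noise levels follow by rescaling. The horizon $T$ is known. We write $\Delta(x)=\max_Dg-g(x)$ and $R_T=\sum_{t\le T}\Delta(x_t)$.

We bound the moments $\|R_T\|_q=(\mathbb ER_T^q)^{1/q}$ for $q\ge1$. With $q=\log(1/\delta)$, Markov's inequality gives $R_T\le e\|R_T\|_q$ with probability $1-\delta$. Put

$$\chi=\sqrt{qdG}\le G\sqrt{q\bar d}.$$

Unless stated otherwise, constants $C$ depend only on $\bar d$ and $\gamma$. We assume $T\ge T_0:=C(GBq)^c$, where $c$ is a sufficiently large universal constant.

**The set of maximizers** Let $M=\{x\in D:\Delta(x)=0\}$. By the Łojasiewicz inequality (Fact 3), every $g$ in the RKHS has an integer *growth exponent* $\alpha\ge1$ such that

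$$\Delta(x)\ge c_g\operatorname{dist}_\infty(x,M)^\alpha\quad\text{on }D,\qquad c_g>0.\tag{2}$$

Our algorithms do not know $\alpha$ or $c_g$.

**Definition 1** (Effective dimension of the maximizers). *Let $\kappa(g)$ be the largest size of a set of variables, contained in a single group, onto which $M$ projects with nonempty interior. Set $\kappa(g)=0$ if there is no such set.*

We have $\kappa(g)\le\bar d$, and $\kappa(g)=0$ when $M$ is finite.

## 3 Quadrature Fourier Features

We use the features of [1]. Take the $n$-point Gauss–Hermite rule for $\mathcal N(0,\gamma^{-2})$, where $n$ is the least positive integer with $(n\gamma^2)^n\ge G\bar dB^2T^2$. For group $j$, its $d_j$-fold product has nodes $\omega$ and positive weights $\mu_\omega$ that sum to one. Stack the pairs

$$\sqrt{\mu_\omega/G}\,\big(\cos\omega^\top x^{(j)},\ \sin\omega^\top x^{(j)}\big)$$

over all groups and nodes. This gives a unit vector $\Phi(x)\in\mathbb R^m$.

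**Lemma 1.** *We have $m\le CG(\log T/\log\log T)^{\bar d}$, and every node satisfies $|\omega|_1\le\Omega:=C\sqrt{\log T}$. If $\|g\|_k\le B$, there is $\theta_*$ with $|\theta_*|\le b$ and $\sup_D|g-\theta_*^\top\Phi|\le1/T$.*

## 4 Efficient Algorithms

**Thompson sampling in epochs** Algorithm 1 maximizes one Gaussian sample path per round. It differs from the algorithm of [1] in three ways. The mean comes from the previous epoch, the covariance comes from the current epoch, and the perturbation is inflated by a factor that does not depend on $T$ or $m$.

---
**Algorithm 1** $\mathrm{TS}(D')$, for a box $D'\subseteq D$

Set $\beta=72\sqrt q$ and $\nu_0=0$. For $\ell=0,1,\dots$:

1. Set $\Sigma=b^{-2}I$.
2. Repeat $2^\ell$ times: draw $\theta\sim\mathcal N(\nu_\ell,\beta^2\Sigma^{-1})$, query a point $x_t$ that maximizes $\theta^\top\Phi$ on $D'$ to within $1/T$, and add $\Phi(x_t)\Phi(x_t)^\top$ to $\Sigma$.
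3. Set $\nu_{\ell+1}=\Sigma^{-1}\sum_ty_t\Phi(x_t)$, summing over this epoch.
---

The optimizer in step 2 is any measurable function of $\theta$.

**Guarded trust regions** A small box is cheap to search but may miss $M$. We protect against this by comparing its rewards with those from a larger box. For a policy $\pi$ and $s,w\ge1$, the policy $\mathrm{Guard}(D',\pi,s,w)$ has three stages:

1. Run $\mathrm{TS}(D')$ for $\lceil T/s^2\rceil$ rounds, and let $\hat y$ be the average observation.
2. Start $\pi$. Raise an alarm as soon as the sum of $\hat y-y_t$ over this stage exceeds $w\chi\sqrt T$.
3. After an alarm, abandon $\pi$ and run a fresh copy of $\mathrm{TS}(D')$.

Every policy is cut off when the total number of queries reaches $T$.

---
**Algorithm 2** Nested trust regions, with parameter $u\in[\bar d/2,\bar d]$

1. Run $\mathrm{TS}(D)$ for $\lceil\sqrt T\rceil$ rounds. Choose $x_0$ uniformly among its queries.
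2. Let $\pi_0$ always query $x_0$. For $p=1,\dots,\bar p:=\lceil\log\log T\rceil$, define
$$D_p=\{x\in D:|x-x_0|_\infty\le T^{-1/p}\},\qquad \pi_p=\mathrm{Guard}(D_p,\pi_{p-1},2^p,4^p).$$
3. Run $\mathrm{Guard}\big(D,\pi_{\bar p},(\log T)^{u-\bar d/2},(\log T)^u\big)$.
---

**Proposition 1** (Cost of a round). *For non-overlapping groups, a round of either algorithm with sample $\theta$ takes $\mathcal O(m^3)+G\,(\log(T+|\theta|))^{\mathcal O(\bar d)}$ real arithmetic operations and elementary function evaluations.*

With probability $1-\delta$, all samples have norm polynomial in $T$ and $\log(1/\delta)$. For comparison, the count in [1, Theorem 2] grows at least like $T^{2\bar d}$. For overlapping groups we assume, as [1] does, that sample paths can be maximized.

## 5 Regret Bounds

**Theorem 1** (No logarithms on any fixed objective). *Let $\|g\|_k\le B$. Algorithm 2 satisfies:*

*(a) $\|R_T\|_q\le C\chi\sqrt T(\log T)^u$ for all $T\ge T_0$.*

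*(b) $\|R_T\|_q\le C_\alpha\chi\sqrt T(\log T)^{\bar d-u}$ for all $T\ge T_g$. Here $C_\alpha$ depends only on $\bar d$, $\gamma$ and the growth exponent $\alpha$, while $T_g$ depends on $g$, $q$ and the model.*

For $u=\bar d$ and $\delta\le e^{-1}$, part (b) gives

$$R_T=\mathcal O\big(G\sqrt{T\log(1/\delta)}\big)\quad\text{with probability }1-\delta,$$

and part (a) still improves (1) uniformly in $g$. The minimax lower bound shows that some dependence on $g$ in (b) is necessary.

To describe Algorithm 1 locally, define

$$\mathcal B_T(g)=\{g':\|g'\|_k\le B,\ \|g'-g\|_k\le T^{-1/4}\}.$$

**Theorem 2** (Adaptation to the maximizers). *Let $\|g\|_k\le B$ and $\kappa=\kappa(g)$. Then $\mathrm{TS}(D)$ satisfies:*

*(a) $\|R_T\|_q\le C\chi\sqrt{T(\log T/\log\log T)^{\bar d}\log\log T}$ for all $T\ge T_0$.*

*(b) For fixed $g$, $q$ and model, uniformly over objectives in $\mathcal B_T(g)$,*

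$$\|R_T\|_q=\begin{cases}\mathcal O(\sqrt T)&\text{if }\kappa=0,\\ \mathcal O\big(\sqrt{T(\log T)^\kappa\log\log T}\big)&\text{if }\kappa\ge1.\end{cases}$$

**Theorem 3** (Lower bounds). *Fix the model and any algorithm, which may depend on $T$.*

*(a) If $\|g\|_k<B$ and $\kappa=\kappa(g)\ge1$, then for some $c>0$ and all large $T$,*

$$\sup_{g'\in\mathcal B_T(g)}\mathbb E_{g'}R_T\ge c\sqrt{T(\log T/\log\log T)^\kappa}.$$

*(b) There is $g$ with $\|g\|_k\le B$ and $\limsup_T\mathbb E_gR_T/\sqrt T>0$.*

*(c) Suppose the expected regret is $\mathcal O(\sqrt T(\log T)^u)$ uniformly over the ball, and $\mathcal O(\sqrt T(\log T)^v)$ for each fixed member of the ball. Then $u\ge\bar d/2$, $v\ge0$ and $u+v\ge\bar d-1$. If $\bar d\ge2$ and the groups are $(x',y_1)$, $(x',y_2)$, $(y_1,y_2)$ with $x'\in[0,1]^{\bar d-1}$, then $u+v\ge\bar d$.*

For this three-group model, Algorithm 2 therefore attains every Pareto optimal pair of exponents. When $\bar d=2$, the model is the circular example of [1].

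## 6 Conclusion

On each fixed objective, BO with additive squared exponential kernels admits regret of order $\sqrt T$. In general, securing this for all objectives doubles the worst-case exponent of $\log T$. For objectives with finitely many maximizers, Algorithm 1 achieves it at the optimal worst-case exponent.

Two gaps remain. Theorems 2(b) and 3(a) differ by powers of $\log\log T$. For non-overlapping groups, we locate the best value of $u+v$ only between $\bar d-1$ and $\bar d$. We have not optimized constants, and we make no claim about unmodified TS.

---

# Supplementary Material

## A Supplementary Results: Localized Regret

Below, $z$ is a standard Gaussian vector in $\mathbb R^m$, and $\mathbb E_t$ denotes expectation given everything before round $t$. The symbol $\mathsf P$ denotes a universal polynomial in $b,m,q,\log T$, which may change from line to line.

**Definition 2.** *For $V\subseteq\mathbb R^m$, let $N(V)=\dim\operatorname{span}V$ and*

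$$H(V)=\sup_{Q\in\mathbb R^{m\times m}}\mathbb E\sup_{v\in V}\frac{\langle Qv,z\rangle^2}{|Qv|^2},\qquad 0/0:=0.$$

Both quantities are subadditive under unions.

**Lemma 2.** *If $V$ is the image of a polynomial map of degree at most $p$ in $r$ variables, then $H(V)\le Cr\log(p+2)$ with $C$ universal.*

**Theorem 4** (Localized regret). *Let $D'$ meet $M$, and let $\lambda\in(0,\infty]$. Suppose that for each $x\in D'$ with $\Delta(x)\le\lambda$, some $v\in V$ satisfies $|\Phi(x)-v|\le1/T$. Let $N,H\ge1$ be upper bounds on $N(V),H(V)$. Then, for all $T'\le T$, $\mathrm{TS}(D')$ satisfies*

$$\|R_{T'}\|_q\le C\sqrt{qNHT'}+\mathsf P\,(1+1/\lambda),$$

*with $C$ universal.*

The algorithm uses neither $V$ nor $\lambda$. We choose $T_0$ so large that $b$ and this $\mathsf P$ are at most $T^{1/8}$.

## B Necessary Third-party Results

**Fact 1** (Classical quadrature and interpolation). The $n$-point Gauss–Hermite rule for $\mathcal N(0,1)$ is symmetric, has nodes in $[-2\sqrt n,2\sqrt n]$, and has error at most $\frac{n!}{(2n)!}\sup|f^{(2n)}|$ on an integrand $f$. The Lagrange polynomials $L_1,\dots,L_n$ at the Chebyshev nodes of $[0,1]$ satisfy Fejér's inequality $\sum_iL_i^2\le2$ on $[0,1]$.

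**Fact 2** ([22]). Let $\mathcal G(x)=e^{-|x|^2/2\gamma^2}$. The functions $x^{a}\mathcal G(x)/(\gamma^{|a|}\sqrt{a!})$, over multi-indices $a$, form an orthonormal basis of the squared exponential RKHS. Its members extend to entire functions. By the sum rule for kernels, members of the RKHS of $k$ are also entire, and $\|f\|_k\le\|f\|_{k_j}$.

**Fact 3** ([23, Theorems 6.4 and 0.1]). If $f_1,f_2$ are continuous subanalytic functions on a compact set and $f_1^{-1}(0)\subseteq f_2^{-1}(0)$, then $|f_1|\ge c|f_2|^r$ for some $c,r>0$. Every compact subanalytic set is the image of a compact real analytic manifold of the same dimension under a real analytic map.

By Fact 2, $M$ is compact and semianalytic. Its distance function and its coordinate projections are therefore subanalytic. The first statement gives (2).

**Fact 4** (Gaussian isoperimetry and Anderson's inequality). If $\mathbb P(z\in K)\ge\mathbb P(z_1\le a)$, then $\mathbb P(\operatorname{dist}(z,K)\le r)\ge\mathbb P(z_1\le a+r)$. If $K$ is symmetric and convex, and $\zeta$ is a centered Gaussian vector with covariance at most $I$, then $\mathbb P(\zeta\in K)\ge\mathbb P(z\in K)$.

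**Fact 5** ([24]). Feasibility of $s$ polynomial inequalities of degree at most $p\ge2$ in $r$ real variables can be decided with $(sp)^{\mathcal O(r)}$ arithmetic operations.

## C Proofs of the Results

### C.1 Features

*Proof of Lemma 1.* The definition of $n$ gives $n\le C\log T/\log\log T$, and $m\le2Gn^{\bar d}$. Fact 1 gives the bound on the nodes. It also bounds the error in each one-dimensional kernel factor by $(n\gamma^2)^{-n}$. The exact and approximate factors have modulus at most one, so

$$|k(x,y)-G\,\Phi(x)^\top\Phi(y)|\le G\bar d(n\gamma^2)^{-n}\le(BT)^{-2}.$$

By the Hahn–Banach theorem, the uniform distance from $g$ to the compact convex set $\{\theta^\top\Phi:|\theta|\le b\}$ is the supremum of $\int g\,d\sigma-b|\int\Phi\,d\sigma|$ over signed measures $\sigma$ of total variation at most one. Each such expression is at most

$$B\Big(\iint k\,d\sigma\,d\sigma\Big)^{1/2}-B\Big(\iint G\,\Phi(x)^\top\Phi(y)\,d\sigma\,d\sigma\Big)^{1/2}\le1/T.\qquad\square$$

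*Proof of Proposition 1.* On a box, the maximization splits over groups. Put $\varepsilon=1/(4GT)$. Replace each group's sample path by a Taylor polynomial of degree $\mathcal O(\log(T+|\theta|))$ with error at most $\varepsilon$. Bisection and Fact 5 find an attainable level within $\varepsilon$ of the polynomial's maximum. Next bisect the box, always keeping a part where that level is attained, until the path varies by at most $\varepsilon$ on it. This uses $\mathcal O(\log(T+|\theta|))$ feasibility tests and loses at most $4\varepsilon$ per group. Sampling and updating cost $\mathcal O(m^3)$. $\square$

*Proof of Lemma 2.* Let $\Pi$ be the map. Fix $Q$ and put $\zeta(x)=\langle Q\Pi(x),z\rangle$. For an integer $s$, write $\zeta(x)^s=\xi^\top e(x)$, where $e(x)$ lists the $\binom{sp+r}{r}$ monomials of degree at most $sp$ and $\xi$ is random. Let $S=\mathbb E\xi\xi^\top$. Almost surely $\xi$ lies in the range of $S$, so for all $x$,

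$$\zeta(x)^{2s}\le(\xi^\top S^+\xi)\,e(x)^\top Se(x)=(\xi^\top S^+\xi)\,(2s-1)!!\,|Q\Pi(x)|^{2s}.$$

We have $\mathbb E\xi^\top S^+\xi=\operatorname{rank}S$ and $(2s-1)!!\le s^s$. Jensen's inequality gives $H(V)\le s\,(e(1+sp/r))^{r/s}$. Take $s=\lceil r\log(p+2)\rceil$. $\square$

### C.2 Three probabilistic lemmas

Set $J=8(m+2\log T)$ and $\eta=1/(8J)$.

**Lemma 3.** *Let $f$ be convex and $K$-Lipschitz on $\mathbb R^m$. Put $\mathcal W(S)=\mathbb Ef(S^{1/2}z)$ and $A=\mathbb E[f(z)(zz^\top-I)]$. Then $A\succeq0$ and $\operatorname{tr}A\le K\sqrt m$. If $(1-\eta)I\preceq S'\preceq S\preceq(1+\eta)I$, then*

$$\tfrac14\operatorname{tr}(A(S-S'))-K/T^2\le\mathcal W(S)-\mathcal W(S')\le\operatorname{tr}(A(S-S'))+K/T^2.$$

*Proof.* By mollification we may assume that $f$ is smooth with bounded Hessian. Integration by parts gives $A=\mathbb E\nabla^2f(z)$ and $\operatorname{tr}A=\mathbb E\,z^\top\nabla f(z)$, which proves the first claims.

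Let $\varphi_R$ be the density of $\mathcal N(0,R)$. If $\|R-I\|\le\eta$, then $|\log(\varphi_R/\varphi_I)(x)|\le\eta(m+|x|^2)$. For $|x|^2\le J$, the ratio therefore lies in $[1/2,2]$. For $|x|^2>J$, both densities are at most

$$e^{1/8}2^{m/2}e^{-J/8}\varphi_{2I}\le m^{-1/2}T^{-2}\varphi_{2I}.$$

Insert these bounds in the Gaussian interpolation formula

$$\mathcal W(S)-\mathcal W(S')=\tfrac12\int_0^1\!\!\int\operatorname{tr}\big((S-S')\nabla^2f\big)\,\varphi_{S'+t(S-S')}\,dx\,dt,$$

whose integrand is nonnegative. The error is at most $K/T^2$, because $\|S-S'\|\le1$ and $\int\operatorname{tr}(\nabla^2f)\varphi_{2I}\le K\sqrt m$. $\square$

**Lemma 4.** *Let $f\ge0$ be even, convex and Lipschitz. Let $\zeta$ be a centered Gaussian vector with covariance at most $I$, and let $|v|\le2$. Then*

$$\big\|f\big((\zeta+v)/(6\sqrt q)\big)\big\|_q\le22\,\mathbb Ef(z).$$

*Proof.* We use the dilation argument of Landau and Shepp. We may assume $\mathbb Ef(z)=1$. For $a\ge1$, let $K=\{f\le e^{3a^2}\}$. Then $\mathbb P(z\notin K)\le e^{-3a^2}\le\mathbb P(z_1>a)$. Hence $K$ contains the ball of radius $a$, since otherwise it would lie in a half-space of too small measure.

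With $r=4\sqrt q$, convexity shows that $rK$ contains the $(r-1)a$-neighborhood of $K$. Fact 4 gives $\mathbb P(\zeta\notin rK)\le e^{-8qa^2}$. Also $v\in2K$ and $r+2\le6\sqrt q$. The variable in question thus exceeds any $t\ge e^3$ with probability at most $t^{-2q}$. Its $q$th moment is at most $e^{3q}+1$. $\square$

**Lemma 5.** *Let $Y_t\in[0,y]$ be adapted, where $y$ is known before the first round of the sum. Then*

$$\Big\|\sum\mathbb E_tY_t\Big\|_q\le2\Big\|\sum Y_t\Big\|_q+2q\|y\|_q,$$

*and the same holds with the two sums exchanged.*

*Proof.* On $[0,1]$ we have $e^{-t}\le1-t/2$ and $e^t\le1+2t$. So the exponentials of $\sum(\frac12\mathbb E_tY_t-Y_t)/y$ and $\sum(Y_t-2\mathbb E_tY_t)/y$ are supermartingales. Given $y>0$, each exponent exceeds $t$ with probability at most $e^{-t}$. Its positive part then has conditional $L^q$ norm at most $q$. $\square$

### C.3 Thompson sampling: proof of Theorem 4

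Only the first $T'$ rounds are considered. Fix an epoch with mean $\nu$ and number its rounds $1,\dots,L$. Let $\Sigma_t$ be the matrix before round $t$, and let $\Sigma_{L+1}$ be the final one. Define

$$\hat\Delta(x)=\max_{D'}\nu^\top\Phi-\nu^\top\Phi(x),\qquad F(v)=\max_{x\in D'}\big[v^\top\Phi(x)-\hat\Delta(x)\big],$$

$$W_t=\mathbb E_zF(\beta\Sigma_t^{-1/2}z),\qquad a_t=W_t+\mathbb E_t\hat\Delta(x_t),\qquad Y_t=\min\{W_t-W_{t+1},\,W_t/q\}.$$

The function $F$ is convex and $F(0)=0$. By Jensen's inequality, $W_t$ is nonnegative and nonincreasing.

Let $\psi_t=\Sigma_t^{-1/2}\Phi(x_t)$, so that $|\psi_t|\le b$. Call a round *regular* if $\Delta(x_t)\le\lambda$ and $|\psi_t|^2\le\eta/q$. Put $O_t=|\psi_t|\,\mathbf 1\{t\text{ is not regular}\}$. We write $e_t$ for any term of the form $\mathsf P(\mathbb E_tO_t+1/T)$.

**Step 1: one round.** Let $\Lambda=576\beta^2NH$. We claim that for every $\varepsilon>0$,

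$$a_t\le4\varepsilon+\Lambda\varepsilon^{-2}\big(\mathbb E_tY_t+\mathsf P/T^2\big)+e_t.\tag{3}$$

Write the sample as $\nu+\beta\Sigma_t^{-1/2}z$. Apply Lemma 3 to $f(z)=F(\beta\Sigma_t^{-1/2}z)$, which is $\beta b$-Lipschitz. The choice of $x_t$ gives $f(z)\le\beta\psi_t^\top z-\hat\Delta(x_t)+1/T$. Therefore

$$a_t\le\beta\,\mathbb E_t\psi_t^\top z+1/T,\qquad f(z')\ge f(z)+\beta\psi_t^\top(z'-z)-1/T\quad\text{for all }z'.$$

Let $Q$ be an orthogonal projection determined by the past. Take $z'=z\pm(\eta/3)Qz$, average, and use Lemma 3. This gives

$$\tfrac14\operatorname{tr}(AQ)-\mathsf P/T\le\beta\,\mathbb E_t\psi_t^\top Qz\le3\operatorname{tr}(AQ)+\mathsf P/T.\tag{4}$$

Irregular outcomes contribute at most $e_t$ to such expectations. Indeed, $\mathbb P(|z|^2>J)\le T^{-4}$, so $\mathbb E_t[O_t|z|]\le\sqrt J\,\mathbb E_tO_t+b\sqrt m/T^2$.

Now let $Q$ project onto the span of $\Sigma_t^{-1/2}V$. Let $Q'$ project onto the eigenspaces of $QAQ$ with eigenvalues above $\varepsilon/N$. In a regular round there is $\tilde\psi\in\Sigma_t^{-1/2}V$ with $|\psi_t-\tilde\psi|\le b/T$. Thus $\beta\mathbb E_t\psi_t^\top(I-Q)z\le e_t$. Applying (4) to $Q$ and then to $Q'$,

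$$a_t\le3\operatorname{tr}(AQ)+e_t\le3\varepsilon+3\operatorname{tr}(AQ')+e_t\le3\varepsilon+12\beta\,\mathbb E_t\psi_t^\top Q'z+e_t.\tag{5}$$

Put $\Psi=\psi_t\psi_t^\top/(1+|\psi_t|^2)$. The rank-one update gives $W_{t+1}=\mathcal W(I-\Psi)$. In a regular round $q\Psi\preceq\eta I$, and $W_t\ge\mathcal W(I)-\mathcal W(I-q\Psi)$. Applying Lemma 3 to both terms in the definition of $Y_t$ gives

$$Y_t\ge\tfrac18\psi_t^\top A\psi_t-\mathsf P/T^2.$$

Since $\|A\|\le\mathsf P$ and $Q\tilde\psi=\tilde\psi$, it follows that

$$|Q'\tilde\psi|^2\le\frac N\varepsilon\tilde\psi^\top A\tilde\psi\le\frac{16N}\varepsilon\big(Y_t+\mathsf P/T^2\big).$$

Definition 2, applied to the matrix $Q'\Sigma_t^{-1/2}$, gives $\tilde\psi^\top Q'z\le Z|Q'\tilde\psi|$ for a variable $Z\ge0$ with $\mathbb E_tZ^2\le H$. By Cauchy–Schwarz,

$$\mathbb E_t\psi_t^\top Q'z\le4\sqrt{NH(\mathbb E_tY_t+\mathsf P/T^2)/\varepsilon}+e_t.$$

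Substituting in (5) and using $\sqrt{\varepsilon y}\le\varepsilon+y/4$ proves (3).

**Step 2: one epoch.** Write $X$ for any term of the form $\mathsf P(1+\|\sum O_t\|_q)$, where the sum runs over all $T'$ rounds. Let $I_i=[2^i,2^{i+1})\cap\{1,\dots,L\}$ and $S_i=\|\sum_{t\in I_i}a_t\|_q$, for $2^i\le L$.

On $I_i$ we have $\sum Y_t\le W_{2^i}$ and $Y_t\le W_{2^i}/q$. Lemma 5 gives

$$\Big\|\sum_{I_i}\mathbb E_tY_t\Big\|_q\le4\|W_{2^i}\|_q,\qquad\Big\|\sum_{I_i}e_t\Big\|_q\le X.$$

Monotonicity of $W_t$ gives $\|W_{2^i}\|_q\le2^{1-i}S_{i-1}$ for $i\ge1$, and $W_1\le\mathsf P$. Use (3) with $\varepsilon^2=16\Lambda2^{-i}$. With $S_{-1}=0$, we get

$$S_i\le16\sqrt{\Lambda2^i}+\tfrac12S_{i-1}+X.$$

Summing over $i$ yields

$$\Big\|\sum_{t\le L}a_t\Big\|_q\le C\sqrt{\Lambda L}+X.\tag{6}$$

The same bound holds for $L\|W_{L+1}\|_q$, because $W_{L+1}\le a_t$ for every $t$.

**Step 3: successive epochs.** Let $x_*$ maximize $\theta_*^\top\Phi$ on $D'$, and let $\Delta_*(x)=\theta_*^\top(\Phi(x_*)-\Phi(x))$. Then $|\Delta-\Delta_*|\le2/T$ on $D'$. Define

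$$\mathcal E_\ell=\max_{x\in D'}\Big[\big|(\nu_\ell-\theta_*)^\top(\Phi(x)-\Phi(x_*))\big|-\tfrac12\Delta_*(x)\Big]\ge0.$$

We have $\mathcal E_0\le2b$. In epoch $\ell$, the definition implies

$$\hat\Delta(x_*)\le\mathcal E_\ell,\qquad\tfrac12\Delta_*-\mathcal E_\ell\le\hat\Delta\le\tfrac32\Delta_*+2\mathcal E_\ell.\tag{7}$$

For a completed epoch, put $\vartheta=\nu_{\ell+1}-\theta_*$ and $U_\ell=F(12\vartheta)+F(-12\vartheta)$. For every $x\in D'$,

$$12\,|\vartheta^\top(\Phi(x)-\Phi(x_*))|\le U_\ell+\hat\Delta(x)+\hat\Delta(x_*).$$

Together with (7), this gives

$$\mathcal E_{\ell+1}\le\mathcal E_\ell/4+U_\ell/12.\tag{8}$$

The queries of an epoch do not depend on that epoch's noise. Condition on them and on the earlier history. Then $\Sigma_{L+1}^{1/2}\vartheta=\zeta+v$, where $\zeta=\Sigma_{L+1}^{-1/2}\sum_t\epsilon_t\Phi(x_t)$ is centered Gaussian with covariance at most $I$, and

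$$v=\Sigma_{L+1}^{-1/2}\Big(\sum_t\big(g(x_t)-\theta_*^\top\Phi(x_t)\big)\Phi(x_t)-b^{-2}\theta_*\Big),\qquad|v|\le\sqrt L/T+1\le2.$$

Apply Lemma 4 to $z\mapsto F(\beta\Sigma_{L+1}^{-1/2}z)+F(-\beta\Sigma_{L+1}^{-1/2}z)$. Since $\beta=12\cdot6\sqrt q$, we obtain $\|U_\ell\|_q\le44\|W_{L+1}\|_q$.

By (8), $\sum_\ell2^\ell\mathcal E_\ell\le2\mathcal E_0+\frac13\sum_\ell2^\ell U_\ell$, where the last sum is over completed epochs. By (7), $\mathbb E_t\Delta_*(x_t)\le2a_t+2\mathcal E_\ell$. Sum (6) over the epochs, whose lengths grow geometrically, and apply Lemma 5 to $\Delta_*(x_t)\in[0,2b]$. The result is

$$\|R_{T'}\|_q\le C\sqrt{\Lambda T'}+\mathsf P\Big(1+\Big\|\sum O_t\Big\|_q\Big).\tag{9}$$

**Step 4: irregular rounds.** The identity $\det\Sigma_{t+1}=(1+|\psi_t|^2)\det\Sigma_t$ gives, in each epoch,

$$\sum|\psi_t|^2\le(1+b^2)\,m\log(1+Tb^2).$$

So $\sum|\psi_t|^2\le\mathsf P$ over all rounds, and at most $\mathsf P+R_{T'}/\lambda$ rounds are irregular. Cauchy–Schwarz gives $\sum O_t\le\mathsf P(1+\sqrt{R_{T'}/\lambda})$. The last term of (9) is therefore at most $\frac12\|R_{T'}\|_q+\mathsf P(1+1/\lambda)$. Rearranging completes the proof. $\square$

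### C.4 Localization: proof of Theorem 2

If every $e^{i\omega^\top x^{(j)}}$ is approximated to within $1/T$, then so is $\Phi(x)$, because the weights $\mu_\omega/G$ sum to one. For real $t$, the Taylor polynomial of $e^{it}$ of degree $p$ has error at most $|t|^{p+1}/(p+1)!$.

**The whole domain.** Since $\Omega=C\sqrt{\log T}$, degree $\lceil\log T\rceil$ suffices on $D$. Let $V$ be the image of the resulting polynomial map. Then $N(V)\le m$, and $H(V)\le Cd\log\log T$ by Lemma 2. Theorem 4 with $\lambda=\infty$ proves part (a). It also gives

$$\|R_{T'}\|_q\le C\chi(\log T)^{\bar d/2}\sqrt{T'}\qquad(\sqrt T\le T'\le T).\tag{10}$$

**A small box.** Suppose $D_p$ meets $M$, where $p\le\bar p$. Expansion to degree $p$ about $x_0$ has error at most $\Omega^{p+1}T^{-1-1/p}$ on $D_p$. This is at most $1/T$ for $T\ge T_0$. The image $V$ now has $N(V)\le G(p+1)^{\bar d}$ and $H(V)\le Cd\log(p+2)$. Hence $\mathrm{TS}(D_p)$ satisfies

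$$\|R_{T'}\|_q\le C\chi(p+1)^{\bar d}\sqrt{T'}\qquad(\sqrt T\le T'\le T).\tag{11}$$

We use (10) and (11) in C.5.

**A neighborhood of $M$.** Here constants may depend on $g$, $q$ and the model. Let the objective be $g'\in\mathcal B_T(g)$, and put $\lambda=T^{-1/4}$. A point with $g'$-gap at most $\lambda$ has $g$-gap at most $(1+2\sqrt G)\lambda$. By (2), for large $T$ it lies within $T^{-1/p}$ of the maximizer set $M$ of $g$, where $p=5\alpha$.

Let $M_j$ be the projection of $M$ onto group $j$. Its dimension is at most $\kappa$, because an $r$-dimensional submanifold projects onto some $r$ coordinates with nonempty interior. By Fact 3 and compactness, $M_j$ is covered by finitely many sets $\Theta([-1,1]^\kappa)$, where each $\Theta$ is real analytic and extends holomorphically to a neighborhood of the closed polydisc of radius 2. To obtain this form, shrink and rescale local charts, adding dummy variables if needed.

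Each near-optimal point thus satisfies $x^{(j)}=\Theta(\sigma)+h$ for one of these maps, with $\sigma\in[-1,1]^\kappa$ and $|h|_\infty\le T^{-1/p}$. We approximate the two factors of

$$e^{i\omega^\top x^{(j)}}=e^{i\omega^\top\Theta(\sigma)}\,e^{i\omega^\top h}.$$

The first is bounded by $e^{\mathcal O(\Omega)}$ on the polydisc. By Cauchy's estimates, truncating its series at degree $\mathcal O(\log T)$ in each variable gives error at most $1/(3T)$. Truncating the second at degree $p$ gives the same accuracy for large $T$. The product has error at most $1/T$, and it uses a common list of $\mathcal O((\log T)^\kappa)$ monomials for all $\omega$.

Let $V$ consist of the stacked approximations, over all choices of a map and of $(\sigma,h)$ for each group. It is a union of $\mathcal O(1)$ polynomial images in $\mathcal O(1)$ variables, and $N(V)=\mathcal O((\log T)^\kappa)$. Lemma 2 gives $H(V)=\mathcal O(\log\log T)$. If $\kappa=0$, the degree is $p$ and $H(V)=\mathcal O(1)$. Theorem 4, applied to $g'$, proves part (b), since $\mathsf P(1+1/\lambda)\le2T^{3/8}$. $\square$

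### C.5 Trust regions: proof of Theorem 1

For a policy $\pi$ run for $T$ rounds, write $r(\pi)=\|R_T(\pi)\|_q/(\chi\sqrt T)$. Cutting a policy off early can only reduce its regret.

**Lemma 6.** *Suppose $\mathrm{TS}(D')$ satisfies $\|R_{T'}\|_q\le\Gamma\chi\sqrt{T'}$ for $\sqrt T\le T'\le T$, where $\Gamma\ge1$. Let $s\le T^{1/4}$. For every policy $\pi$, the policy $\pi'=\mathrm{Guard}(D',\pi,s,w)$ satisfies*

$$r(\pi')\le C(w+s\Gamma),\tag{12}$$

$$r(\pi')\le(1+\Gamma/w)\,r(\pi)+C\Gamma(1/s+s/w).\tag{13}$$

*Proof.* Let $T_1=\lceil T/s^2\rceil$, and let $R^{(i)}$ be the regret of stage $i$. Then $\|R^{(1)}\|_q\le\Gamma\chi\sqrt{2T}/s$.

Couple stage 2 with an uninterrupted run of $\pi$. After $t$ of its rounds, the monitored sum equals

$$R_t(\pi)-tR^{(1)}/T_1+\Big(t\bar\epsilon-\sum_{i\le t}\epsilon'_i\Big),$$

where $\bar\epsilon$ is the average noise in stage 1 and $\epsilon'_i$ is the noise in stage 2. Let $\Xi$ be the largest modulus of the bracket over $t\le T$. Gaussian moments and Lévy's maximal inequality give $\|\Xi\|_q\le Cs\sqrt{qT}$.

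Before the last round of stage 2, the monitored sum is at most $w\chi\sqrt T$. Hence

$$R^{(2)}\le w\chi\sqrt T+s^2R^{(1)}+\Xi+2b.$$

Stage 3 uses fresh randomness, so $\|R^{(3)}\|_q\le\Gamma\chi\sqrt T\,\mathbb P(\text{alarm})^{1/q}$. Adding the three stages proves (12).

For (13), use $R^{(2)}\le R_T(\pi)$ instead. An alarm implies $R_T(\pi)+\Xi>w\chi\sqrt T$, so Markov's inequality gives $\mathbb P(\text{alarm})^{1/q}\le(r(\pi)+Cs)/w$. $\square$

*Proof of Theorem 1.* By (10), the initial $\lceil\sqrt T\rceil$ rounds contribute at most $C\chi\sqrt T$. Condition on $x_0$. The outer guard has

$$\Gamma=C(\log T)^{\bar d/2},\qquad s=(\log T)^{u-\bar d/2},\qquad w=(\log T)^u.$$

Inequality (12) proves (a), whatever the value of $x_0$.

For (b), call $x_0$ *good* if $\Delta(x_0)\le T^{-1/8}$, and set $p_*=9\alpha$. For large $T$ we have $p_*\le\bar p$. If $x_0$ is good, (2) then shows that $D_p$ meets $M$ for all $p_*\le p\le\bar p$. For these $p$, inequality (11) holds with $\Gamma_p=C(p+1)^{\bar d}$. Apply (12) at level $p_*$ and (13) above it:

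$$r(\pi_{p_*})\le C(4^{p_*}+2^{p_*}\Gamma_{p_*}),\qquad r(\pi_p)\le(1+4^{-p}\Gamma_p)\,r(\pi_{p-1})+C2^{-p}\Gamma_p.$$

The series $\sum_p2^{-p}\Gamma_p$ converges, so $r(\pi_{\bar p})\le C_\alpha$.

For the outer guard, $\Gamma/w$ and $\Gamma s/w$ are at most $C$, and $\Gamma/s=C(\log T)^{\bar d-u}$. Inequality (13) gives the bound in (b), conditionally on any good $x_0$.

Finally, (10) gives $\mathbb E\Delta(x_0)\le C\chi(\log T)^{\bar d/2}T^{-1/4}$. So, for large $T$, $x_0$ fails to be good with probability at most $T^{-1/9}$. By the conditional form of (a), this event contributes at most $C\chi\sqrt T(\log T)^uT^{-1/(9q)}=o(\sqrt T)$ to $\|R_T\|_q$. $\square$

### C.6 Lower bounds: proof of Theorem 3

In this subsection, constants may depend on the model and on $g$.

**Lemma 7.** *Suppose $\max(g+h)\ge\max g+2\varepsilon$ with $\varepsilon\ge T^{-1/2}$, and $\mathbb E_g\sum_th(x_t)^2\le1/4$. Then $\mathbb E_{g+h}R_T\ge\varepsilon T/2$.*

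*Proof.* Under $g$, the expected fraction of rounds with $h(x_t)>\varepsilon$ is at most $1/4$. The Kullback–Leibler divergence from the law under $g$ to the law under $g+h$ is at most $1/8$. By Pinsker's inequality, the expected fraction under $g+h$ is at most $1/2$. Every other round has regret at least $\varepsilon$. $\square$

We now let $n=\lfloor c\log T/\log\log T\rfloor$ and use the polynomials $L_1,\dots,L_n$ of Fact 1. Their nodes are $\Omega(n^{-2})$ apart, so their coefficients are $n^{\mathcal O(n)}$. Each fixed subinterval contains $\Omega(n)$ nodes.

By Fact 2, if a polynomial in $x^{(j)}$ has degree $\mathcal O(n)$ and coefficients $n^{\mathcal O(n)}$, then its product with $\mathcal G(x^{(j)})$ has RKHS norm $n^{\mathcal O(n)}$. Its first two derivatives on $D$ obey the same bound. We choose $c$ so small that all such bounds below are at most $T^{1/20}$.

**Part (a).** Choose a set $I$ of $\kappa$ variables in a group $j$ such that the projection of $M$ onto $I$ contains a cube. For each of the $N\asymp n^\kappa$ product nodes in that cube, define

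$$h_{\mathbf i}(x)=\mathcal G(x^{(j)})\prod_{l\in I}L_{i_l}(x_l).$$

Each $h_{\mathbf i}$ is at least a positive constant somewhere on $M$, and $\sum_{\mathbf i}h_{\mathbf i}^2\le2^\kappa$ on $D$. Some $\mathbf i$ therefore has $\mathbb E_g\sum_th_{\mathbf i}(x_t)^2\le2^\kappa T/N$.

Put $a^2=N/(2^{\kappa+2}T)$. For large $T$ we have $g+ah_{\mathbf i}\in\mathcal B_T(g)$. Lemma 7 applies with $\varepsilon\asymp a$, because $N\to\infty$. It gives regret $\Omega(\sqrt{NT})$.

**Part (b).** Let $\mathcal U$ be a small open ball in the RKHS of $k_1$ around $\frac B2k_1(\cdot,x_c)$, where $x_c$ is the center of $D$. The RKHS norm controls the $C^2$ norm. So each $g\in\mathcal U$, viewed as a function of $x^{(1)}$, has a unique maximizer $\bar x$ near the center, with $\Delta\asymp|x^{(1)}-\bar x|^2$ uniformly on $\mathcal U$.

For a variable $l$ of this group, put $h=(x_l-\bar x_l)\mathcal G(x^{(1)})$. Then $h^2\le C\Delta$, and $\max(g+ah)\ge\max g+c_1a^2$ for small $a$. Take $a^2=2/(c_1\sqrt T)$. By Lemma 7, there is $c_2\in(0,1/2)$, independent of $g\in\mathcal U$, such that for large $T$,

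$$\mathbb E_gR_T\le c_2\sqrt T\quad\Longrightarrow\quad\mathbb E_{g+ah}R_T\ge\sqrt T/2.\tag{14}$$

For each $T$, the map $g\mapsto\mathbb E_gR_T$ is continuous. If (b) failed, the relatively closed sets

$$\{g\in\mathcal U:\mathbb E_gR_T\le c_2\sqrt T\text{ for all }T\ge i\},\qquad i\in\mathbb N,$$

would cover $\mathcal U$. By Baire's theorem, one of them would have an interior point. This contradicts (14), since $\|ah\|_{k_1}\to0$.

**Part (c).** Part (a) at $g=0$ gives $u\ge\bar d/2$, and part (b) gives $v\ge0$. Let $r=\bar d-1$ for a general model and $r=\bar d$ for the three-group model. Suppose $u+v<r$. We construct an affine function $\tau$, an objective $g$, and $N\asymp n^r$ perturbations $h_{\mathbf i}=\tau\xi_{\mathbf i}$. In both cases, $c_0>0$ is chosen so that $\|g\|_k\le B/2$.

*General model.* Write a largest group as $(x',y)$, and take

$$\tau=y-\tfrac12,\qquad g=-c_0\tau^2\mathcal G(x',y),\qquad\xi_{\mathbf i}=\mathcal G(x',y)\prod_lL_{i_l}(x'_l).$$

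*Three-group model.* Take $\tau=y_1-y_2$ and $g=-c_0\tau^2\mathcal G(y_1,y_2)$. For indices $i_0$ whose node lies in $[1/4,3/4]$, define

$$\phi_{\mathbf i}(x',y)=-\tfrac12\,\mathcal G(x',y)\prod_lL_{i_l}(x'_l)\sum_{s\ge0}(2\gamma^2)^{s+1}L_{i_0}^{(s)}(y^2).$$

Differentiation gives $\partial_y\phi_{\mathbf i}=y\,L_{i_0}(y^2)\,\mathcal G(x',y)\prod_lL_{i_l}(x'_l)$. Put $h_{\mathbf i}=\phi_{\mathbf i}(x',y_1)-\phi_{\mathbf i}(x',y_2)$. This function lies in the RKHS and equals $\tau\xi_{\mathbf i}$, where

$$\xi_{\mathbf i}=\int_0^1\partial_y\phi_{\mathbf i}(x',y_2+t\tau)\,dt.$$

Both constructions have the following properties:

- $\max g=0$ and $\Delta\asymp\tau^2$.
- $\sum_{\mathbf i}\xi_{\mathbf i}^2\le2^{\bar d}$ by Fact 1 and Jensen's inequality, so $\sum_{\mathbf i}h_{\mathbf i}^2\le C\Delta$.
- $\|h_{\mathbf i}\|_k$ and the Lipschitz constant of $\xi_{\mathbf i}$ are at most $T^{1/20}$.
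- Each $\xi_{\mathbf i}$ is at least a positive constant at some point with $\tau=0$ whose coordinate $y$ (respectively $y_1$) lies in $[1/2,\sqrt3/2]$.

By assumption, $\mathbb E_gR_T\le\bar R:=C\sqrt T(\log T)^v$. Set $a^2=c_3N/\bar R$. For small $c_3$, the second property gives an index $\mathbf i$ with $\mathbb E_g\sum_t(ah_{\mathbf i}(x_t))^2\le1/4$.

Since $a=T^{-1/4+o(1)}$, the function $g+ah_{\mathbf i}$ lies in the ball for large $T$. Start at the point in the fourth property and increase $y$ (respectively $y_1$) by a small constant times $a$. This changes $\xi_{\mathbf i}$ by $o(1)$, so $\max(g+ah_{\mathbf i})\ge c_4a^2$.

Because $v<r$, we have $a^2\sqrt T\to\infty$, and Lemma 7 applies. The worst-case regret is therefore

$$\Omega(TN/\bar R)=\sqrt T(\log T)^{r-v-o(1)}.$$

This contradicts $u<r-v$. $\square$
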